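# Symmetric Hinge Losses Cannot Be Both Consistent and Tractable on Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi et al. motivated their hybrid of the log and hinge losses by observing that the known Fisher consistent hinge losses do not scale to structured prediction. We prove that this is unavoidable. Unless NP ⊆ P/poly, no consistent, label-symmetric, convex, piecewise linear margin loss with coefficients of polynomial length can be evaluated in polynomial time, even on chain-structured models. The same holds for differentiable piecewise polynomial losses. We then show that two statistical benefits of hinge losses can still be kept. We construct a convex loss that never exceeds the log loss, vanishes at a finite margin, and bounds the excess error by four times its excess risk, for every distribution and any number of labels. It can be evaluated to any precision by polynomially many sum-product passes.

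## 1 Introduction

Conditional Random Fields (CRFs) [2] and Support Vector Machines (SVMs) [3] handle an exponentially large label set in different ways. A CRF sums over all labels, and its log loss is Fisher consistent. An SVM looks only at the best competing label. Its hinge loss is piecewise linear and vanishes on confidently classified examples, but can be inconsistent when no label has probability at least 1/2 [4], [5].

Shi et al. [1] noted that the hinge losses known to repair this defect are intractable for structured labels. They therefore mixed the two tractable losses, and proved that the mixture is consistent under a condition on the data distribution. More consistent piecewise linear losses have since been found [6], [7], together with a general method for designing them [8]. One might hope that a sufficiently clever design would make the compromise of [1] unnecessary.

After fixing definitions (§2), we show that no design that treats the labels symmetrically can succeed (§3). The lower bound applies to every algorithm and every decoding rule, and places no limit on the number of linear pieces. We then show that the obstacle is piecewise polynomial structure, and that margins and linear regret bounds are compatible with tractability (§4). A loss that applies a logarithm to a sum of smoothed hinges is tractable on chains and needs no condition on the distribution.

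## 2 Losses

Let $\mathcal Y$ be a set of $k\ge2$ labels. A loss assigns a number $\ell(f,y)\ge0$ to a score vector $f\in\mathbb R^k$ and a true label $y$. Its conditional risk under a distribution $D$ on $\mathcal Y$ is $L(f,D)=\sum_yD_y\ell(f,y)$. We write $D_{\max}=\max_yD_y$, and $e_z$ for the coordinate vectors.

A loss is *Fisher consistent for classification* (FCC) if, whenever $f$ minimises $L(\cdot,D)$, every maximiser of $f$ is a mode of $D$. Our lower bound needs less. We call $\ell$ *consistent* if some decoder $\mathbb R^k\to\mathcal Y$ maps every minimiser of $L(\cdot,D)$ to a mode of $D$, for all $D$.

### 2.1 Multiclass Prediction

We call $\ell$ a *margin loss* if

- **(M1)** it is convex in $f$;
- **(M2)** it is unchanged when the labels are permuted;
- **(M3)** $\ell(\cdot,y)$ is bounded on the set $\{f:f_y=\max_zf_z\}$ of correct predictions.

Examples are the log loss $\ell_L(f,y)=\ln\sum_ze^{f_z}-f_y$, the hinge loss $\ell_H(f,y)=[1+\max_{z\ne y}f_z-f_y]_+$, and the hybrids $\alpha\ell_L+(1-\alpha)\ell_H$ of [1].

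A polynomial has *size* $B$ if its degree is at most $B$ and its coefficients are integers of magnitude at most $2^B$ over a common denominator of at most $2^B$. A loss is

- *polyhedral of size $B$* if $\ell(\cdot,y)$ is a maximum of affine functions of size $B$;
- a *spline of size $B$* if $\ell(\cdot,y)$ is differentiable and agrees at each point with some polynomial of size $B$.

For example, the consistent adversarial loss [6],
$$\max_{\emptyset\ne S\subseteq\mathcal Y}\frac{\sum_{z\in S}f_z+|S|-1}{|S|}-f_y,$$
is a polyhedral margin loss of size $O(\log k)$. So is the restricted max-margin loss [7], which for the 0-1 cost adds the constraint $y\in S$. The sparsemax loss [9] and the squared hinge $\sum_{z\ne y}[1+f_z-f_y]_+^2$ are splines of size $O(\log k)$. The loss of Lee et al. [10] constrains the scores to sum to zero and is not a margin loss in our sense.

### 2.2 Structured Prediction

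A *chain* of length $n$ with $c$ tags has label set $\{1,\dots,c\}^n$ and scores
$$f_z=\sum_{t<n}W_t(z_t,z_{t+1}),$$
where the $W_t$ are tables of rationals. A family of losses, one for each $k$, is *tractable on chains* if some algorithm, given the tables, $y$ and $\beta$, computes $\ell(f,y)$ to within $2^{-\beta}$ in time polynomial in $\beta$ and the input length. Dynamic programming makes $\ell_L$, $\ell_H$ and their hybrids tractable. Since $k=c^n$, coefficients of size polylogarithmic in $k$ have polynomial length.

For a particular loss such as the adversarial one, hardness is to be expected, because counting the subset sums below a threshold is hard [11]. We know of no earlier result that excludes all consistent hinge losses. Existing lower bounds concern the dimension of a surrogate [12] or the constants in its calibration function [13], rather than the cost of evaluating it. Mensch and Blondel [14] show that, among separable smoothings of the maximum, only the entropic one makes the usual recursion exact. That result concerns a single algorithm.

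### 2.3 The Log-Sum-Hinge Loss

Let $X$ be a sum of independent random variables, of which $2^j$ are uniform on $[-4^{-j}/2,\,4^{-j}/2]$ for each $j\ge1$. Then $|X|\le1/2$. The smoothed hinge $G(t)=\mathbb E[t+X]_+$ is convex and differentiable, vanishes for $t\le-1/2$, and equals $t$ for $t\ge1/2$. We define
$$\ell_*(f,y)=1+\max_{\tau\in\mathbb R}\Big\{\tau+\ln\sum_zG(f_z-\tau)\Big\}-f_y. \tag{1}$$
Replacing $G(t)$ by $e^{t-1}$ would give the log loss.

The ingredients have precedents. Optimising over a threshold recalls the formula for conditional value-at-risk [15]. Infinite convolutions of boxes are classical [16], and smoothness of this (Gevrey) kind is known to lower the bit complexity of numerical operations [17].

Polyhedral consistent losses have linear regret bounds, whereas smooth, locally strongly convex losses have only square-root bounds [18]. Cao et al. [19] and Mohri and Zhong [20] obtain linear bounds for smooth losses by keeping flat directions, and we use the same idea. The losses of [19] need a special decoder and an optimisation with one variable per label. Those of [20] sum over all competing labels, so their scale grows with $k$, and their gradients are estimated by sampling. The loss (1) uses the ordinary argmax, lies below the log loss, has a regret constant independent of $k$, and is tractable on chains.

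## 3 The Cost of Fisher Consistency

**Theorem 1.** *Consider a family of consistent margin losses, each of which is polyhedral or a spline, of size at most $(\log_2k)^\kappa$ for a fixed integer $\kappa$ and all large $k$. If the family is tractable on chains, then* NP ⊆ P/poly.

The difficulty is that the reduction does not know the loss. We examine its slopes at one universal score vector, which contains arithmetic progressions at many scales, and distinguish two cases. If the loss has a kink where two labels tie, the finer scales isolate the kink, and we use it to decide SUBSET SUM. Otherwise the slopes along a progression form a sequence that is positive and then exactly zero. The Fourier transform of such a sequence cannot be tiny at most frequencies, and we use this to decide 3SAT.

### 3.1 Depths and Slopes

Fix $k$ and a loss of size $B$ as in the theorem. A finite convex function that is bounded above on a ray is non-increasing along every parallel ray [21, Theorem 8.6]. By (M3) this applies to the directions $\pm\mathbf 1$ and $-e_z$ for $z\ne y$. Hence the loss has the relative-margin form studied in [22]:
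$$\ell(f,y)=\psi(d),\qquad d_z=f_y-f_z\quad(z\ne y),$$
where $\psi\ge0$ is convex, symmetric and non-increasing. We call $d_z$ the *depth* of $z$.

In the polyhedral case, the *pieces* of $\psi$ are all its affine minorants of size $B$, and a *slope vector* at $d$ is minus the gradient of a piece that equals $\psi$ at $d$. In the spline case, the only slope vector is $-\nabla\psi(d)$. Every slope vector $p$ at $d$ satisfies
$$\psi(d')\ge\psi(d)-\langle p,d'-d\rangle\quad\text{for all }d'. \tag{2}$$

**Lemma 1.** *Let $p$ be a slope vector at $d\ge0$.*

*(a) We have $p\ge0$ and $\|p\|_1\le4^B$, and $d_z<d_{z'}$ implies $p_z\ge p_{z'}$.*

*(b) Suppose $d$ has entries in $\delta\mathbb Z$, where $1/\delta$ is a positive integer. Put $\gamma=(\delta/2)^B$ and $H=4^B/\gamma$. Then every nonzero $p_z$ is at least $\gamma$, and $p_z=0$ if $d_z\ge H$. Replacing entries that are at least $H$ by other such multiples of $\delta$ changes neither $\psi(d)$ nor the set of slope vectors.*

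*Proof.* Taking $d'=d+e_z$ in (2) gives $p_z\ge0$, and exchanging two entries of $d$ gives the ordering. Taking $d'=-\mathbf 1$ gives
$$\|p\|_1+\langle p,d\rangle\le\ell(-e_y,y)\le(B+1)2^B\le4^B. \tag{3}$$

For (b), note that $-p$ is the gradient at $d$ of a polynomial of size $B$. For a spline this holds because finitely many closed sets $\{\psi=Q\}$ cover the space, so their interiors have dense union, and $\nabla\psi$ is continuous. Thus $p_z$ is an integer multiple of $\delta^{B-1}/q$ for some integer $q\le2^B$. A nonzero $p_z$ is therefore at least $\gamma$, and then $d_z<H$ by (3).

Finally, the slope vectors before and after the replacement vanish on the replaced entries. Applying (2) in both directions shows that the two values of $\psi$ agree, and hence so do the slope vectors. ∎

For $0\le N<k$, let $v_N$ be the infimum of $\psi$ over vectors with at least $N$ zero entries. The next lemma is our only use of consistency.

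**Lemma 2.** *For $N\le k-2$ we have $v_{N+1}\ge v_N+4^{-B}$.*

*Proof.* By monotonicity and Lemma 1(b) with $\delta=1$, the infimum $v_N$ is attained when the other entries equal $8^B$. It is thus a fraction with denominator at most $2^B$. As $v_{N+1}\ge v_N$, it suffices to exclude equality.

Let $D$ be uniform on a set of $N+1$ labels. Averaging $f$ over the permutations of that set does not increase $L(f,D)$, so $L(f,D)\ge v_N$ for all $f$.

Now let $f$ be $0$ on a set $S$ of $N+2$ labels and $-8^B$ elsewhere. It has risk $v_{N+1}$ under the uniform distribution on any $N+1$ labels of $S$. If $v_{N+1}=v_N$, then $f$ is a minimiser for all these distributions. They have no common mode, which contradicts consistency. ∎

### 3.2 A Universal Score Vector

Assume from now on that the family is tractable. Fix a large integer $\nu$, which will bound the size of the instances to be decided. "Polynomial" means polynomial in $\nu$. Set
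$$R=2^{\nu^2},\qquad n=3(\nu+1)\nu^2,\qquad B=(n\nu)^\kappa .$$
We use chains of length $n$ with polynomially many tags. For large $\nu$ we have $c\le2^\nu$, so the loss has size $B$ whichever polynomial is used. The number of tags may therefore depend on $B$ without circularity.

Put $\eta=2^{-4B-2}/R$, $\zeta_s=\eta R^{-s-1}$ and $\delta=\zeta_{3B}$, and take $\gamma$ and $H$ from Lemma 1(b). A *word* is a tuple $z=(r,s,a,b,\iota)$ of integers and integer vectors with
$$0\le r\le\log_2(H/\eta),\qquad0\le s\le3B,\qquad a,b,\iota\in\{0,\dots,R-1\}^{\nu+1}.$$
There are polynomially many pairs $(r,s)$. We write the rest of the word as $n$ bits, in the order $a_0,b_0,\iota_0,a_1,b_1,\iota_1,\dots$. Its depth is
$$d_z=\lambda_r\Big(\sum_la_l\Big)+\zeta_s\Big(\sum_lb_l-\frac R2\Big),\qquad\text{where }\lambda_r(u)=\eta(1+2^ru). \tag{4}$$
This is a positive multiple of $\delta$. For $0\le u<R$, the *level* $(r,u)$ is the nonempty set of words of depth exactly $\lambda_r(u)$.

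Every label other than $y$ and the words will have a depth in $\delta\mathbb Z$ that is at least $H$. By symmetry and Lemma 1(b), neither these depths nor the way words are assigned to labels affects $\psi(d)$ or the slopes on words.

Call a function $h$ from words to $[-1,1]$ a *test* if it is computed by a deterministic layered automaton of polynomial width. The automaton starts in a state determined by $(r,s)$, reads the $n$ bits, and outputs a rational of polynomial length determined by its final state.

**Lemma 3.** *Given a test $h$, the following can be computed to polynomially many bits in polynomial time:*

*(a) $\psi(d+h)$, provided $d+h$ is nonnegative with entries in $\delta\mathbb Z$;*

*(b) $\sigma(h)=\max_p\langle p,h\rangle$, where $p$ ranges over the slope vectors at $d$.*

*Proof.* Let the tag at position $t$ record $(r,s)$, the $t$-th bit, and the state after reading that bit. Given $(r,s)$, the depth (4) is affine in the bits, and $h$ depends only on the last tag. Both can therefore be written into the tables. One extra tag, repeated $n$ times, represents $y$ and has score $0$. Penalties of polynomial length on all other initial tags and transitions give every remaining sequence a depth of at least $H$. This proves (a).

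The number $\sigma(h)$ is the right derivative of $\epsilon\mapsto\psi(d-\epsilon h)$ at $0$. The perturbation also moves the penalised sequences, but their slopes are zero.

In the polyhedral case, a piece that is not maximal at $d$ falls short by at least $\delta4^{-B}$, and each piece changes by at most $k2^B\epsilon$. The difference quotient is therefore exact for $\epsilon\le\delta8^{-B}/(2k)$.

In the spline case, the function of $\epsilon\in[0,1]$ is continuously differentiable and piecewise polynomial. Its second derivative is at most $B^22^Bk^B(\|d\|_\infty+2)^B$, a number of polynomial length. A difference quotient with a step of polynomial length again suffices. ∎

The widths of the automata below are bounded by a polynomial that depends only on $\kappa$. We fix one $c$ large enough for all of them and penalise unused tags. All queries for a given $\nu$ then involve the same loss.

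**Lemma 4.** *Let $p$ be a slope vector at $d$. Then $p\ne0$, and the largest depth $\theta$ of a word with $p_z>0$ satisfies $\lambda_r(t)\le\theta<\lambda_r(t+1)$ for some admissible $r$ and some integer $t\in[R/4,R/2)$.*

*Proof.* Suppose the support of $p$ consists of $N\ge0$ words, all of depth below $\lambda_0(R/4)$. By (2), increasing every other depth to at least $H$ does not decrease $\psi$. Monotonicity then gives $\psi(d)\le v_N$.

On the other hand, the support and one word of level $(0,R/4)$ make $N+1$ words of depth at most $\eta R$. By Lemma 1(a), $\psi$ is $4^B$-Lipschitz in the maximum norm on nonnegative vectors. Hence
$$\psi(d)\ge v_{N+1}-4^B\eta R=v_{N+1}-4^{-B-1},$$
which contradicts Lemma 2.

So $\lambda_0(R/4)\le\theta<H$. Choose $r$ with $2^{-r}(\theta/\eta-1)\in[R/4,R/2)$, and let $t$ be the integer part of this number. ∎

### 3.3 The First Case: A Kink at a Tie

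Suppose some slope vector $p$ takes two different values on one level $(r,u_0)$. Write $\lambda=\lambda_r(u_0)$. A differentiable symmetric function has equal partial derivatives at equal coordinates. The loss is therefore polyhedral, and the two values differ by at least $2^{-B}$.

**Isolating the kink.** For an interval $I$, let $\operatorname{osc}I$ be the largest minus the smallest value of $p$ on words with depth in $I$. Put
$$\mu_s=\operatorname{osc}[\lambda-\zeta_sR/2,\ \lambda+\zeta_sR/2],\qquad0\le s\le3B+1.$$
All these numbers lie in $[2^{-B},4^B]$, so some $s\le3B$ has $\mu_{s+1}\ge\mu_s/2$. Fix this $s$ and write $\zeta=\zeta_s$ and $\mu=\mu_s$.

The interval defining $\mu_{s+1}$ is $[\lambda-\zeta/2,\lambda+\zeta/2]$. By Lemma 1(a), the slope of any word of depth $\lambda-\zeta$ therefore exceeds that of any word of depth $\lambda+\zeta$ by at least $\mu/2$.

For integers $|u|\le R/4$, put $\Omega(u)=\operatorname{osc}[\lambda+(u-2)\zeta,\ \lambda+(u+2)\zeta]$. These intervals are disjoint within each residue class of $u$ modulo 5, so Lemma 1(a) gives $\sum_u\Omega(u)\le5\mu$.

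Let $M$ range over $40\cdot4^\nu$ consecutive integers starting at 4. For each integer $j$ with $0<|j|\le2^\nu$ we have $\sum_M\Omega(Mj)\le5\mu$. Summing over $j$ and averaging over $M$ yields an $M$ such that
$$\Omega(Mj)\le2^{-\nu}\mu/4\qquad\text{for all }0<|j|\le2^\nu. \tag{5}$$
The tuple $(r,u_0,s,M)$ depends only on $\nu$ and the loss, and we take it as advice.

**The reduction.** Consider a SUBSET SUM instance with positive integers $w_1,\dots,w_m$ and target $w_0$, where $m\le\nu$ and $1\le w_0\le\sum_{l\ge1}w_l\le2^\nu$. We use words with the chosen $r$ and $s$, with $a=(u_0,0,\dots,0)$ and with $\iota=0$. For $x\in\{0,1\}^m$, let $z_x^\pm$ be the two such words with
$$b=(R/2-Mw_0\pm2,\ Mw_1x_1,\dots,Mw_mx_m,\ 0,\dots,0).$$
Their depths are $\lambda+(Mj_x\pm2)\zeta$, where $j_x=\sum_{l\ge1}w_lx_l-w_0$. Let $z_*^\pm$ have $b=(R/2\pm1,0,\dots,0)$, so their depths are $\lambda\pm\zeta$. All these words are distinct because $Mw_0\ge4$.

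Form $d'$ by moving both members of each pair $z_x^\pm$ a distance $\zeta$ towards each other, and both of $z_*^\pm$ a distance $\zeta$ away from each other. The function $d'-d$ is a test, since it only compares each block with a bounded number of fixed strings.

Suppose $j_x=0$ for some $x$. The moves of $z_x^\pm$ and $z_*^\pm$ then merely permute four depths. Each other move replaces the vector by a convex combination of itself and one of its transpositions. Symmetry and convexity give $\psi(d')\le\psi(d)$.

Suppose instead that $j_x\ne0$ for all $x$. Then (2) and (5) give
$$\psi(d')-\psi(d)\ge\zeta\Big(\frac\mu2-\sum_x\Omega(Mj_x)\Big)\ge\frac{\zeta\mu}4\ge\zeta2^{-B-2}.$$
By Lemma 3(a), two evaluations of the loss decide the instance.

### 3.4 The Second Case: No Kinks at Ties

Now suppose every slope vector is constant on every level. Fix one slope vector $p^*$, and take as advice the pair $(r,t)$ that Lemma 4 provides for it. For any slope vector $p$, let $g_p(u)$ be its value on level $(r,u)$. Lemmas 1 and 4 give
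$$g_{p^*}(t)\ge\gamma,\qquad g_{p^*}(u)=0\quad\text{for }u>t. \tag{6}$$

Put $\Gamma=\gamma^24^{-B}/R$, and let $\rho$ be the least integer with $100\,\nu\,4^B(7/8)^\rho\le\Gamma$. Let $A=2\rho\nu+1$ and $U=A^\nu$. Since $\rho$ is polynomial, $\nu U\le R/4$ for large $\nu$.

**Encoding a formula.** We encode satisfiability by polynomials on the unit circle, an idea due to Plaisted [23]. Take a formula on $\nu$ variables with $m\le\nu$ clauses, each having at most three literals on distinct variables. Associate $(1-\cos\xi_j)/2$ with the literal $x_j$, and $(1+\cos\xi_j)/2$ with its negation. Let $Q_l(\xi)\in[0,1]$ be one minus the product of these factors over clause $l$.

If the formula is satisfiable, $\prod_lQ_l^\rho$ equals 1 at some point of $\{0,\pi\}^\nu$. Otherwise it is at most $(7/8)^\rho$ everywhere, because setting $x_j$ true exactly when $\cos\xi_j\ge0$ falsifies some clause.

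Substitute $\xi_j=A^{j-1}\omega$, and write
$$Q_l^\rho=\sum_uP_{l,u}e^{iu\omega},\qquad\prod_lQ_l^\rho=\sum_uP_ue^{iu\omega}.$$
The degree in each $\xi_j$ is below $A/2$, so the substitution merges no coefficients. Each $Q_l^\rho$ has at most $(2\rho+1)^3$ nonzero coefficients, all of modulus at most 1. The product has at most $U$ nonzero coefficients, and all frequencies satisfy $|u|\le U$. Nonnegativity gives $|P_u|\le P_0$. In the satisfiable case $1\le\sum_u|P_u|\le UP_0$. Hence
$$P_0\ge1/R\ \text{ if satisfiable},\qquad P_0\le(7/8)^\rho\ \text{ otherwise}. \tag{7}$$

**A quantity that separates the two outcomes.** Define
$$\Lambda_p(\omega)=\sum_uP_u\,g_p(t+u)\,e^{iu\omega}.$$
Lemma 1(a) gives $|\Lambda_p|\le4^BP_0$. For an unsatisfiable formula, therefore, $|\Lambda_p(\omega)|\le\Gamma/100$ for all $p$ and $\omega$.

For a satisfiable formula, (6) shows that $\Lambda_{p^*}$ is a polynomial in $e^{-i\omega}$ with constant term at least $\gamma P_0$. By Jensen's formula, the mean of $\ln|\Lambda_{p^*}|$ over $[0,2\pi)$ is at least $\ln(\gamma P_0)$. So the nonnegative function $\ln(4^BP_0/|\Lambda_{p^*}|)$ has mean at most $\ln(4^B/\gamma)$. By Markov's inequality and (7), a uniformly random $\omega$ satisfies
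$$|\Lambda_{p^*}(\omega)|\ge\gamma^24^{-B}P_0\ge\Gamma$$
with probability at least 1/2.

**Computing it.** Using polynomially many bits of $\omega/2\pi$, round each nonzero $P_{l,u}e^{iu\omega}$, with error at most $2^{-\rho}$, to a number of modulus at most 1 whose real and imaginary parts have $O(\rho)$ binary digits. Write the result as a sum of $O(\rho)$ terms $T_l(u,0),T_l(u,1),\dots$, each of the form $\pm2^{-j}$ or $\pm i2^{-j}$ with $0\le j\le O(\rho)$. Set all other values of $T_l$ to zero.

Consider the words with the chosen $r$, with $s=0$ and $b=(R/2,0,\dots,0)$, and with
$$a=(t-mU,\ u_1+U,\dots,u_m+U,\ 0,\dots,0),\qquad\iota=(0,\iota_1,\dots,\iota_m,0,\dots,0),$$
where $|u_l|\le U$. Such a word lies in level $(r,\,t+\sum_lu_l)$. Let $h=\prod_lT_l(u_l,\iota_l)$ on these words and $h=0$ elsewhere.

The real and imaginary parts of $h$ are tests. For each $l$, the automaton looks up $(a_l,b_l,\iota_l)$ in a trie of polynomial size. It also stores the running product, which takes only polynomially many values.

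Summing first over $\iota$ shows that $\langle p,h\rangle$ is the expansion of $\Lambda_p(\omega)$ over tuples $(u_1,\dots,u_m)$, with each factor $P_{l,u_l}e^{iu_l\omega}$ rounded. Each product changes by at most $m2^{-\rho}$, and distinct tuples correspond to distinct words. Thus
$$|\langle p,h\rangle-\Lambda_p(\omega)|\le m2^{-\rho}\|p\|_1\le\Gamma/100 .$$

Now take the largest of the four numbers $\sigma(\pm\operatorname{Re}h)$ and $\sigma(\pm\operatorname{Im}h)$. It is at most $\Gamma/50$ for an unsatisfiable formula. For a satisfiable formula it is at least $\Gamma/2$ with probability at least 1/2. Lemma 3(b) therefore gives a randomised polynomial-time algorithm with advice. As in Adleman's argument [24], we repeat it polynomially many times and fix the random bits as further advice.

*Proof of Theorem 1.* For each large $\nu$, one of the two cases holds. We obtain a circuit of polynomial size that decides either all SUBSET SUM instances or all 3SAT instances of size at most $\nu$. Every language in NP reduces to both problems, so NP ⊆ P/poly. ∎

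### 3.5 The Role of the Assumptions

The hinge loss shows that consistency cannot be dropped from Theorem 1, and the log loss shows the same for piecewise polynomial structure. Condition (M3) is also needed. Put
$$\phi_0(f)=\frac{\sum_zf_z-1}k,\qquad\phi_z(f)=\sum_{z'}f_{z'}-(k-1)f_z-1,$$
and let $\ell(f,y)=1+\max\{\phi_0,\max_z\phi_z\}-f_y$. This symmetric polyhedral loss needs only the mean and the minimum of the scores, so it is tractable on chains.

It is also FCC. Averaging $\phi_0$ with weight $k(1-D_{\max})/(k-1)$ and each $\phi_z$ with weight $(D_{\max}-D_z)/(k-1)$ gives $\langle D,f\rangle-D_{\max}$. Hence $L(f,D)\ge1-D_{\max}$, with equality at the coordinate vector of a mode. At any minimiser, $\phi_z$ must attain the maximum for every non-modal $z$. This forces $f_z=\min f$ and forces $f$ to be non-constant, so $z$ does not maximise $f$. The price is that correct predictions can be penalised without bound.

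## 4 A Consistent and Tractable Hybrid

**Theorem 2.** *The loss $\ell_*$ in (1) has the following properties.*

*(a) It is a margin loss with $0\le\ell_*\le\ell_L$, and it vanishes when $f_y-\max_{z\ne y}f_z\ge\ln k+3$.*

*(b) For every $D$, every $f$ and every maximiser $\hat y$ of $f$,*
$$D_{\max}-D_{\hat y}\le4\big(L(f,D)-\inf_gL(g,D)\big).$$
*In particular, $\ell_*$ is FCC.*

*(c) It is tractable on chains. Accuracy $2^{-\beta}$ takes one Viterbi pass, $O((\beta+\ln k)^3)$ sum-product passes with complex weights, and polynomial further work.*

The idea behind (b) is that the optimal threshold puts every score within 1/2 of the maximum on the linear part of $G$. For (c), we approximate the function being maximised by a short Fourier series whose coefficients are given by partition functions.

*Proof.* Write $F_f(\tau)=e^\tau\sum_zG(f_z-\tau)$ and $\Phi(f)=1+\ln\max_\tau F_f(\tau)$, so that $\ell_*(f,y)=\Phi(f)-f_y$. The maximum is attained because $F_f$ tends to zero at both ends.

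(a) The function $G$ is the supremum of its tangents, and a tangent of slope zero is identically zero. Choose a tangent $t\mapsto q_zt-q'_z$ for each $z$, with $q=\sum_zq_z>0$. Then
$$1+\ln\max_\tau e^\tau\sum_z\big(q_z(f_z-\tau)-q_z'\big)=\ln q+\frac1q\sum_z(q_zf_z-q'_z).$$
So $\Phi$ is a supremum of affine functions, and is convex. It is clearly symmetric.

Taking $\tau=f_y-1$ gives $\ell_*\ge0$. Next, $G(t)\le e^{t-1}$ for all $t$. This is immediate for $|t|\ge1/2$, and otherwise convexity gives $G(t)\le t/2+1/4\le e^{t-1}$. Hence $\ell_*\le\ell_L$, which implies (M3).

Suppose the margin is at least $\ln k+3$, and put $t=f_y-\tau$. If $t\le5/2$, only $y$ contributes to $\sum_zG(f_z-\tau)$. If $t>5/2$, the sum is at most $t+e^{t-4}$. In both cases it is at most $e^{t-1}$, so $\ell_*=0$.

(b) For any score vector $g$, an optimal $\tau$ satisfies
$$\sum_zG(g_z-\tau)=\sum_zG'(g_z-\tau)>0.$$
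For $t<1$ we have $G(t)<G'(t)$ unless both vanish. This is clear on $[1/2,1)$, and on $(-1/2,1/2)$ it follows from $G(t)\le(t+1/2)G'(t)$. Therefore
$$\max_zg_z\ge\tau+1. \tag{8}$$

We may assume that $\hat y$ is not a mode. Let $y^*$ be a mode, and put
$$\Delta=f_{\hat y}-f_{y^*},\qquad\epsilon=\max\{\Delta,\ \Delta/2+1/4\},\qquad g=f+\epsilon(e_{y^*}-e_{\hat y}).$$
We claim that $\Phi(g)\le\Phi(f)$. If $\Delta\ge1/2$, then $g$ is a permutation of $f$. Otherwise $g_{y^*}$ is the largest entry of $g$, and
$$g_{y^*}-\tfrac12=g_{\hat y}\le f_{y^*}\le f_{\hat y}\le g_{y^*}.$$
Let $\tau$ be optimal for $g$. By (8), these four scores are at least $\tau+1/2$, where $G(\cdot-\tau)$ is linear. The two pairs have the same sum, so $F_f(\tau)=F_g(\tau)$, which proves the claim. It follows that
$$L(f,D)-L(g,D)\ge\epsilon(D_{\max}-D_{\hat y})\ge\tfrac14(D_{\max}-D_{\hat y}).$$

(c) Use the Viterbi messages to shift and reparametrise the chain so that $\max_zf_z=0$ and all table entries are non-positive. Then $F=F_f$ vanishes for $\tau\ge1/2$ and has maximum at least $e^{-1}$. Since $G(t)\le e^{t/2}$, we also have $F(\tau)\le ke^{\tau/2}$.

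The periodisation $F_T(\tau)=\sum_{j\in\mathbb Z}F(\tau+jT)$ therefore satisfies
$$0\le\max F_T-\max F=O(ke^{-T/2}),$$
which is $O(2^{-\beta})$ for some $T=O(\beta+\ln k)$.

Let $\omega\in(2\pi/T)\mathbb Z$ and $s=1+i\omega$. Because $\int e^{-st}G(t)\,dt=s^{-2}\,\mathbb Ee^{sX}$, the coefficient of $e^{-i\omega\tau}$ in $F_T$ is
$$\frac{\mathbb Ee^{sX}}{Ts^2}\sum_ze^{sf_z},\qquad\text{where }\ \mathbb Ee^{sX}=\prod_{j\ge1}\left(\frac{\sinh(s4^{-j}/2)}{s4^{-j}/2}\right)^{2^j}.$$
The $j$-th fraction has modulus at most $e^{4^{-j}/2}\min\{1,\,2\cdot4^j/|\omega|\}$. For $|\omega|\ge16$, using the largest $j$ with $4^{j+1}\le|\omega|$ gives
$$|\mathbb Ee^{sX}|\le e^{1/2}\,2^{-\sqrt{|\omega|}/4}.$$
Also $|\sum_ze^{sf_z}|\le k$. The frequencies beyond a suitable multiple of $(\beta+\ln k)^2$ thus contribute $O(2^{-\beta})$ in total, and $O((\beta+\ln k)^3)$ frequencies remain.

Each sum $\sum_ze^{sf_z}$ takes one sum-product pass. All messages have modulus at most $k$, so polynomial precision suffices. The infinite product converges geometrically, as its $j$-th factor is $1+O(|s|^28^{-j})$ once $2^j\ge|s|$.

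Finally, the maximum of the resulting trigonometric polynomial, with its coefficients rounded, can be approximated in polynomial time by the tangent half-angle substitution and real root isolation. Since $\max F\ge e^{-1}$, taking the logarithm changes the error by a constant factor. ∎

The smoothing is what makes (1) tractable. With the plain hinge in place of $G$, the loss becomes
$$\max_{S\ne\emptyset}\Big\{\frac1{|S|}\sum_{z\in S}f_z+\ln|S|\Big\}-f_y .$$
Rounding the logarithms to $O(\log k)$ bits keeps the numbers $v_N$ strictly increasing, so the proof of Theorem 1 applies to the rounded loss.

## 5 Conclusion and Discussion

The intractability that Shi et al. observed in particular consistent hinge losses is shared by every consistent polyhedral margin loss of polylogarithmic size, and by their differentiable piecewise polynomial relatives. Their hybrid can nevertheless be improved. With polynomially many sum-product passes, one obtains consistency for all distributions, a linear regret bound independent of the number of labels, and zero loss at a finite margin.

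Theorem 1 concerns evaluation to many bits of accuracy, on chains whose number of tags is part of the input. It does not exclude approximation schemes whose cost is polynomial in the reciprocal of the error. It also says nothing about losses that treat labels asymmetrically, such as those weighted by Hamming distance. Like the consistency theorem of [1] for the hybrid, Theorem 2(b) measures excess risk against unrestricted scores.

### 5.1 Future Work

Our reduction uses advice to locate the relevant scales, and we do not know whether the conclusion of Theorem 1 can be strengthened to P = NP. We have not tried to minimise the number of passes in Theorem 2(c), and we have not tested the loss (1) empirically.
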